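# The Price of Repairing an Approximate Submodular Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Submodular Cost Submodular Cover tolerate an oracle with additive error $\epsilon$ almost for free when that oracle is itself monotone submodular. We ask whether an arbitrary approximate oracle can be repaired into one of this kind. A repaired oracle with error $\epsilon$ always exists, and a known one-query repair has error $O(n^2\epsilon)$ on $n$ elements. We prove that every randomized repair making $q\le 2^{n^{1-\Omega(1)}}$ queries per evaluation has error $\tilde\Omega(n^2\epsilon/\log q)$. Thus the one-query repair is optimal among polynomial-query repairs, up to logarithmic factors. Even error $O(n\epsilon)$ costs $2^{n^{1-o(1)}}$ queries per evaluation.

## 1 Introduction

A function $f:2^S\to\mathbb R$ on a ground set of size $n$ is submodular if all of its second differences
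$$f(X\cup\{u,v\})-f(X\cup\{u\})-f(X\cup\{v\})+f(X),\qquad u\ne v,\quad u,v\notin X,$$
are nonpositive. We call $f$ a *benefit function* if it is also monotone and $f(\emptyset)=0$. In Submodular Cost Submodular Cover (SCSC), one is given a benefit function $f$, a monotone submodular cost $c$, and a threshold $\tau$. The goal is a cheapest set $A^*$ with $f(A^*)\ge\tau$ (Wolsey, 1982; Wan et al., 2010).

Crawford, Kuhnle and Thai (2019) studied SCSC when only a surrogate $F$ with $|F-f|\le\epsilon$ can be queried. If $F$ is monotone submodular, they observe that any algorithm can be run on it, losing only $2\epsilon$ of benefit. Otherwise they need a new analysis of the greedy algorithm and a condition on its marginal gains. They also show that a standard influence oracle falls in the second case. It is natural to try to reduce the second case to the first.

**Oracle Repair.** Given query access to $F$, provide query access to a submodular function $G$ with $|G-f|\le L\epsilon$, where $L$ is as small as possible.

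The choice $G=f$ has $L=1$, so the only obstacle is the number of queries. An efficient repair with small $L$ would allow any value-oracle algorithm to be used with an approximate oracle.

### 1.1 Our Contributions

We prove that a repair making $q\le 2^{n^{1-\Omega(1)}}$ queries per evaluation has $L=\tilde\Omega(n^2/\log q)$ (Theorem 1). The repair may be adaptive, randomized and computationally unbounded, and its output need not be monotone. Together with the known upper bound (Proposition 1), this shows that the best $L$ for polynomially many queries is $\tilde\Theta(n^2)$. The lower bound persists if small violations of submodularity are allowed (Corollary 1).

We then discuss the consequences for SCSC. We also observe that the influence oracle used by Crawford et al. can be replaced, at any given threshold, by a submodular one (Proposition 2).

**Organization.** Section 1.2 covers earlier work and Section 1.3 fixes the model. Section 2 states the results and outlines the proof. Section 3 treats SCSC. The full proof is in Appendices A and B.

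### 1.2 Related Work

**Approximate Submodularity.** The closest work is that of Chierichetti, Dasgupta and Kumar (2020). They repair a function by adding a concave quadratic in $|X|$, with error $O(n^2\epsilon)$; see also Iyer and Bilmes (2012). They also construct functions that satisfy every submodular inequality up to $\epsilon$ and yet are $\Omega(\sqrt n\,\epsilon)$ from submodular. In contrast, each of our inputs is within $\epsilon$ of a submodular function. We share two devices with their construction: functions of block counts, and exponentially large penalties outside a region of interest.

**Optimization with Approximate Oracles.** Horel and Singer (2016) showed that relative error $n^{-1/2+\beta}$, for any fixed $\beta>0$, prevents constant-factor maximization under a cardinality constraint with polynomially many queries. Since greedy can be run on a repaired oracle, this gives a lower bound of about $\sqrt n$ for monotone repairs of relative error. Such a reduction cannot give more than order $n$, because greedy maximization on $F$ itself loses only $O(n\epsilon)$.

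**Local Filters and Testing.** Our model is the local filter of Saks and Seshadhri (2010), with error measured pointwise. Lower bounds are known for enforcing monotonicity and the Lipschitz property (Awasthi et al., 2014; Gergatsouli et al., 2020; Lange et al., 2023). Seshadhri and Vondrák (2014) showed that obstructions to submodularity can be very long chains of inequalities. Palit and Yoshida (2026) proved that testing submodularity takes $2^{\Omega(\sqrt n)}$ queries. Like us, they hide violations behind parities of block counts, but their measure is Hamming distance.

**Codes.** We use local decoding of Reed–Muller codes along curves (Beaver and Feigenbaum, 1990; Gemmell and Sudan, 1992). Dobzinski and Vondrák (2012) used codes to build hard submodular functions for a different purpose.

### 1.3 Definitions

**Notation.** We write $\log$ for $\log_2$, $t_+$ for $\max\{t,0\}$, and $e_i$ for a unit vector. A tilde hides powers of $\log n$. Distances between distributions are in total variation.

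**$\epsilon$-Approximate.** A function $F$ is $\epsilon$-approximate to $f$ if $|F(X)-f(X)|\le\epsilon$ for every $X$.

**Filter.** A $q$-query filter receives $\epsilon$, a set $X$, and a random seed of any length. It makes at most $q$ adaptive queries to $F$ and returns a number $G(X)$. All evaluations share the seed and nothing else. Hence $F$ and the seed determine a function $G$.

**Blow-up.** A filter has blow-up $L$ if the following holds whenever $F\ge0$ is $\epsilon$-approximate to a benefit function $f$. With probability at least $2/3$ over the seed, $G$ is submodular and $L\epsilon$-approximate to $f$.

## 2 Repair Results

### 2.1 The Blow-up of Filters for an $\epsilon$-Approximate Oracle

With $2^n$ queries, a filter can read all of $F$ and select a nearest benefit function, which gives blow-up $2$. At the other extreme is the filter of Chierichetti et al., adjusted here to be monotone.

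**Proposition 1.** *There is a one-query filter with blow-up $2n^2+1$ whose output is a benefit function.*

*Proof.* Reset $F(\emptyset)=0$ and return $G(X)=F(X)+2\epsilon|X|(2n-|X|)$. The marginal gains of $F$ are at least $-2\epsilon$ and its second differences are at most $4\epsilon$. The added term has marginal gains at least $2\epsilon$, second differences $-4\epsilon$, and values in $[0,2n^2\epsilon]$. ∎

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $C$ such that, for all large $n$ and all $2\le q\le 2^{n^{1-\gamma}}$, every $q$-query filter with blow-up $L$ satisfies*
$$L\ \ge\ \frac{n^2}{\log q\cdot\log^C n}.$$

**Discussion of Theorem 1.** The bound is nearly tight at both ends. For polynomial or quasi-polynomial $q$, the best blow-up is $\tilde\Theta(n^2)$. Blow-up $O(n)$ requires $q=2^{n^{1-o(1)}}$, while $2^n$ queries suffice. We do not know the exact trade-off in between.

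The hard oracles take integer values with $\tilde O(n)$ bits. We do not know whether the bound holds when $f(S)/\epsilon$ is polynomial in $n$. The theorem also does not cover repairs that remember their earlier answers.

**Corollary 1.** *Suppose that the output is only required to be $L\epsilon$-approximate to $f$ and to have second differences at most $\eta\epsilon$, where $\eta\ge0$. Then, in the setting of Theorem 1,*
$$L+\eta n^2/2\ \ge\ n^2/(\log q\cdot\log^C n).$$

*Proof.* Apply Theorem 1 to the filter that returns $G(X)-\eta\epsilon|X|^2/2$. ∎

**Discussion of Corollary 1.** The unrepaired oracle has $L=1$ and $\eta=4$. With polynomially many queries, violations of submodularity cannot be reduced by more than a polylogarithmic factor unless the error grows nearly quadratically.

### 2.2 Proof Sketch of Theorem 1

The argument has three steps.

**(a)** We build a base oracle and a family of oracles indexed by a parity $r$ and a key $\kappa$. Each contains a convex term $x^2$, where $x$ counts the elements of $X$ in one block. Each also contains a penalty, which vanishes when a monotone function $\theta$ of the other elements is near a fixed multiple of $x$.

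In the base oracle the penalty cancels the convexity everywhere. In oracle $(r,\kappa)$ the convexity is exposed only when $x\equiv r\pmod 2$ and a hash of $X$ is near $\kappa$. Only every second value of $x$ is exposed, so this oracle is within $1$ of submodular. A filter that does not find the key cannot distinguish any of these oracles from the base.

**(b)** We average the correction $G-F$ over sets with the same block counts. Where the penalty vanishes, submodularity of $G$ makes this average a supermartingale, up to negligible error, along fair steps in the counts. It drops by a constant at each step of $x$.

**(c)** We steer a walk using only fair steps. The walk brings the hash to the key, takes one step in $x$, and scrambles the hash again. The key is then hidden, so we may switch to an oracle of the other parity and repeat.

Local decoding lets us change the hash one bit at a time. A hierarchy of periodic terms in $\theta$ lets us keep the penalty at zero. A cycle takes $\tilde O(\log q)$ steps, and the counts stay in range for $\tilde\Omega(n^2)$ steps. So the correction must vary by $\tilde\Omega(n^2/\log q)$.

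## 3 Application

**SCSC with a General Oracle.** Running an SCSC algorithm on a repaired monotone oracle at threshold $\tau-L\epsilon$ preserves its ratio and guarantees $f(A)\ge\tau-2L\epsilon$ (Crawford et al., Proposition 2). By Theorem 1, this reduction can guarantee no shortfall below $\tilde\Omega(n^2\epsilon)$ with polynomially many queries.

For cardinality cost, the early-stopping greedy algorithm in their Appendix A.2, with $\mu^*=10\epsilon$, has shortfall at most $12n\epsilon$ and a logarithmic ratio. Matching this guarantee through repair takes $2^{n^{1-o(1)}}$ queries.

**The Reachability Oracle of Cohen et al.** Access to the internals of an oracle can help. In the oracle of Cohen et al. (2014), each vertex stores at most $K$ ranks in $(0,1]$, obtained from $M$ simulations. Let $R_X$ be the union of the ranks stored by $X$. If $|R_X|<K$, then $F(X)=|R_X|/M$. Otherwise $F(X)=(K-1)/(Mt)$, where $t$ is the $K$-th smallest member of $R_X$.

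The following observation uses the familiar device of thresholding ranks (Cohen et al., 2014; Bateni et al., 2017). It needs no condition on marginal gains. Let $\rho=\max_{X\neq\emptyset}\sum_{u\in X}c(\{u\})/c(X)$.

**Proposition 2.** *If this $F$ is $\epsilon$-approximate to $f$, then a set $A$ with $f(A)\ge\tau-2\epsilon$ and $c(A)\le\rho(1+\ln K)c(A^*)$ can be computed from the stored ranks in polynomial time.*

*Proof.* We may assume $\tau'=\tau-\epsilon>0$. If $M\tau'\le K-1$, put $R=(0,1]$ and $K'=\lceil M\tau'\rceil$. Otherwise put $R=(0,(K-1)/(M\tau')]$ and $K'=K$. In both cases $F(X)\ge\tau'$ if and only if $|R_X\cap R|\ge K'$, and $A^*$ satisfies this condition.

The function $\min\{K',|R_X\cap R|\}$ is an integer benefit function bounded by $K$. For such functions, greedy attains the maximum value at a modular cost within $1+\ln K$ of the optimum (Wolsey, 1982). Apply this to the cost $\sum_{u\in X}c(\{u\})$, which lies between $c(X)$ and $\rho c(X)$. ∎

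## A A Hash That Can Be Steered

In both appendices, $n$ is large in terms of $\gamma$, and $\xi=n^{-3}$. Let $\pi_s$ be the law of the count vector $z\in\mathbb Z_{\ge0}^N$ of $s$ independent uniform samples from $\{1,\dots,N\}$. Write $|z|=\sum_i z_i$.

**Lemma 1.** *There are integers $N\le n^{1-\gamma/4}$ and $Q\le2\log^{8/\gamma}n$ such that, for every $\ell\le2n^{1-\gamma}$, there are $h_1,\dots,h_N\in\mathbb F_2^\ell$ whose hash $\sigma(z)=\sum_i z_ih_i$ has the following properties.*

1. *For each $b\in\{0,e_1,\dots,e_\ell\}$ there is a random count vector $I_b$ that always satisfies $|I_b|=Q$ and $\sigma(I_b)=b$. If $s\ge n^{1-\gamma/8}$ and $z\sim\pi_{s-Q}$ is independent of $I_b$, then the law of $z+I_b$ is within $\xi$ of $\pi_s$.*
2. *If $s\ge n^{1-\gamma/8}$ and $z\sim\pi_s$, then the law of $\sigma(z)$ is within $2\ell\xi$ of uniform.*

*Proof.* Let $\mathbb F$ be a field of characteristic two and order $Q+1\in[\log^{8/\gamma}n,\,2\log^{8/\gamma}n)$. Let $t$ be the largest integer with $N=|\mathbb F|^t\le n^{1-\gamma/4}$, and identify $\{1,\dots,N\}$ with $\mathbb F^t$. Since $t\le\log n$,
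$$g:=\lfloor Q/(8t)\rfloor\ge|\mathbb F|/\log^2n\ge|\mathbb F|^{1-\gamma/4}.$$
Consider the nonconstant monomials in $t$ variables with all exponents below $g$. They have degree below $Q/8$ and are linearly independent as functions on $\mathbb F^t$. Their number is
$$g^t-1\ge N^{1-\gamma/4}-1\ge n^{1-\gamma/2}/|\mathbb F|-1\ge\ell.$$

Let $\mathrm{ev}(p)$ be the vector of their values at $p$. Choose $p_1,\dots,p_\ell$ for which these vectors are linearly independent. Choose an $\mathbb F_2$-linear map sending $\mathrm{ev}(p_j)$ to $e_j$, and let $h_p$ be the image of $\mathrm{ev}(p)$. Then $h_{p_j}=e_j$ and $h_0=0$.

Given $b=h_p$, take independent uniform $w_1,\dots,w_8\in\mathbb F^t$. Let $I_b$ count the $Q$ points
$$\Gamma(a)=p+\sum_{i=1}^8a^iw_i,\qquad a\in\mathbb F\setminus\{0\}.$$
Any eight of these points are independent and uniform. Each monomial restricts on $\Gamma$ to a polynomial of degree below $|\mathbb F|-1$, and such a polynomial sums to zero over $\mathbb F$. Hence $\sum_{a\neq0}\mathrm{ev}(\Gamma(a))=\mathrm{ev}(p)$, so $\sigma(I_b)=b$.

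Now plant these points in an otherwise uniform string of length $s$, at positions given by a uniformly random injection $\iota$. The count vector of this string has the law of $z+I_b$. Let $\varphi_\iota$ be the density of the string given $\iota$, relative to the uniform law.

Suppose the images of $\iota$ and $\iota'$ share $j$ positions. Then $\mathbb E[\varphi_\iota\varphi_{\iota'}]$ is the expected product of the two marginal densities on those positions. It equals $1$ if $j\le8$. Otherwise it is at most $N^{j-8}$, since each marginal density has mean $1$ and is at most $N^{j-8}$.

Two independent images share $j$ positions with probability at most $(Q^2/s)^j$. Since $s\ge2Q^2N$, the $\chi^2$-divergence of the planted string from uniform is at most
$$\sum_{j>8}(Q^2/s)^jN^{j-8}\le(Q^2/s)^8.$$
The total variation distance is therefore at most $(Q^2/s)^4\le\xi$. This proves part 1.

Applying part 1 with $b=0$ and $b=e_j$ shows that translation by $e_j$ moves the law of $\sigma(z)$ by at most $2\xi$. So any translation moves it by at most $2\ell\xi$. Averaging over all translations proves part 2. ∎

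## B Proof of Theorem 1

We take $\epsilon=1$. With $N$ and $Q$ from Lemma 1, set
$$\nu=20\lceil\log n\rceil,\qquad k=\lceil\log_3n\rceil,\qquad \Lambda=4k+2Q+3,\qquad H=\Lambda^2\nu^2,$$
$$m=4H+1,\qquad d=2mk,\qquad P=2H+1.$$
All of these are polylogarithmic in $n$. Also set
$$\ell=\lceil\log(q+1)\rceil+P^2,\qquad D=\Big\lfloor\frac{n}{4+4d+12Q}\Big\rfloor,\qquad J=\Big\lfloor\frac{(D-1)^2}{3\nu\ell}\Big\rfloor,\qquad T=3\ell J.$$
Then $\ell\le2n^{1-\gamma}$, $QD\ge n^{1-\gamma/8}$ and $\sqrt{\nu T}\le D-1$. Fix the hash $\sigma$ of Lemma 1 for this $\ell$.

We will show that $L+1\ge J/9$. This suffices, because $\ell\le(P^2+3)\log q$ and so $J=\tilde\Omega(n^2/\log q)$.

### (a) The oracles

Partition $S$ into $d$ blocks $Y_i$ of size $2D$, $N$ blocks $Z_i$ of size $\lceil6QD/N\rceil$, and a remaining block $S_0$, which has size at least $2D$. The *coordinates* of a set $X$ are
$$x=|X\cap S_0|-D,\qquad y_i=|X\cap Y_i|-D,\qquad z_i=|X\cap Z_i|.$$
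They range over a box $\mathcal B$.

Divide the $d$ coordinates of $y$ into levels $j=0,\dots,k-1$. On each level, give $m$ coordinates the sign $+$ and the other $m$ the sign $-$. Using these signs, define
$$\psi_j(y)=\sum_{i\text{ on level }j}\pm\,\mathrm{dist}(y_i,\,2\cdot3^j\mathbb Z),\qquad \theta(y,s)=2\sum_iy_i+2(s-2QD)+\sum_j\psi_j(y).$$
For a set $X$ we write $\theta=\theta(y,|z|)$. Raising some $y_i$ by one raises $\theta$ by $1$ or $3$. Raising some $z_i$ by one raises it by $2$.

For $w\in\mathbb F_2^\ell$, let $\|w\|$ be the least number of vectors $h_i$ that sum to $w$. There is a base oracle $*$, and an oracle $(r,\kappa)$ for each $r\in\{0,1\}$ and $\kappa\in\mathbb F_2^\ell$. For each integer $a$, oracle $(r,\kappa)$ uses
$$\beta_a=\begin{cases}(P-\|\sigma(z)+\kappa\|)_+&\text{if }a\equiv r\pmod2,\\0&\text{otherwise.}\end{cases}$$
The base oracle uses $\beta_a=0$ for all $a$. Raising some $z_i$ by one changes $\beta_a$ by at most $1$.

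Let $\Psi(t)=2^{t+2}$ for integers $t\ge0$, and $\Psi(t)=0$ for $t<0$. With $a$ ranging over the possible values of $x$, the *penalty* is
$$\Pi=\sum_a\Big[(x-a)_+\,\Psi(Pa-\theta-\beta_a)+(a-x)_+\,\Psi(\theta-Pa-\beta_a)\Big].$$
Each oracle has $F(\emptyset)=0$ and, for nonempty $X$,
$$F(X)=x^2-\Pi-M_1|X\cap S_0|\,|X\setminus S_0|+M_2(|X|+1).\tag{1}$$
The constants are common to all oracles. Here $M_1$ is twice the largest penalty over all oracles and sets, and $M_2$ is a sufficiently large integer.

**Lemma 2.** *Each oracle is nonnegative and $1$-approximate to a benefit function.*

*Proof.* Let $f$ be the right side of (1), plus the indicator $\mathbf 1[x\equiv r]$ in the case of oracle $(r,\kappa)$. We check its second difference in elements $u,v$.

Suppose $u,v\notin S_0$. The argument of each $\Psi$ is integer-valued, and is either strictly increasing or strictly decreasing in $X\setminus S_0$. Since $\Psi(t+1)\ge2\Psi(t)\ge0$, the value of $\Psi$ at $X$ or at $X\cup\{u,v\}$ is at least the sum of its values at $X\cup\{u\}$ and $X\cup\{v\}$. So $\Pi$ has nonnegative second difference. The other terms contribute zero.

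Suppose exactly one of $u,v$ lies in $S_0$. Then $-\Pi$ contributes at most $M_1$, the product term contributes $-M_1$, and the other terms contribute zero.

Suppose $u,v\in S_0$, and let $a$ be the middle value of $x$. Then $x^2-\Pi$ contributes
$$2-\Psi(Pa-\theta-\beta_a)-\Psi(\theta-Pa-\beta_a).$$
In oracle $(r,\kappa)$ with $a\equiv r$, the indicator contributes $-2$. In every other case $\beta_a=0$, so one of the two $\Psi$ terms is at least $4$, while the indicator contributes at most $2$.

Thus $f$ is submodular. For large $M_2$, $f$ is monotone and both $f$ and $F$ are nonnegative. Lowering $f(\emptyset)$ to zero preserves monotonicity and submodularity. ∎

In oracle $(r,\kappa)$, the penalty vanishes whenever
$$|\theta-Px|<P,\qquad\text{or}\qquad \sigma(z)=\kappa,\ \ x\not\equiv r\ \text{ and }\ |\theta-Px|<2P.\tag{2}$$
Indeed, in both cases every $\Psi$ with a nonzero coefficient has a negative argument. The second case uses $\beta_{x-1}=\beta_{x+1}=P$.

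### (b) Three moves

Take a $q$-query filter with blow-up $L$, and put $B=L+1$. Let it also query $F(X)$ and round its answer into $[F(X)-B,F(X)+B]$. This does not alter successful runs, and now $|G-F|\le B$ always holds.

By averaging, some seed succeeds on at least two thirds of the oracles $(r,\kappa)$. Fix this seed. Let $\mathcal K_r$ be the set of keys on which it succeeds for parity $r$. Then $p_r=|\mathcal K_r|/2^\ell\ge1/3$ for both values of $r$.

Let $g_{r,\kappa}(x,y,z)$ be the average of $G-F$ over the sets with coordinates $(x,y,z)$, in oracle $(r,\kappa)$. Define $g_*$ likewise, and extend both by zero outside $\mathcal B$. Put
$$\hat g_{r,\kappa}=\mathbf 1[\kappa\in\mathcal K_r]\,g_{r,\kappa}/p_r.$$

A *state* is a tuple $(x,y,s,\delta)$. Here $\delta\in\mathbb F_2^\ell$ is the offset between the hash and the key. Define
$$U_r(x,y,s,\delta)=\mathbb E_{z\sim\pi_s}\,\hat g_{r,\sigma(z)+\delta}(x,y,z),\qquad U_*(x,y,s)=\mathbb E_{z\sim\pi_s}\,g_*(x,y,z),$$
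with both equal to zero if $s<0$. Then $|U_r|\le3B$ and $|U_*|\le B$.

**Lemma 3.** *For all $r,x,y,s$ and uniform $\delta$, we have $|\mathbb E_\delta U_r(x,y,s,\delta)-U_*(x,y,s)|\le6B\xi$.*

*Proof.* Run the filter at a fixed set on the base oracle. A query with coordinates $z'$ has the same answer in oracle $(r,\kappa)$ unless $\|\sigma(z')+\kappa\|<P$. That happens for at most $(N+1)^P\le n^P$ keys. Hence the two runs coincide except for a fraction $(q+1)n^P2^{-\ell}\le\xi$ of the keys. At every point, therefore,
$$|\mathbb E_\kappa\hat g_{r,\kappa}-g_*|=\big|\mathbb E_\kappa\,\mathbf 1[\kappa\in\mathcal K_r](g_{r,\kappa}-g_*)\big|/p_r\le6B\xi.$$
Average over $z$. ∎

We use three *moves*, each with two equally likely outcomes.

- A *dial move* replaces $y$ by $y\pm e_i$, for a chosen $i$.
- A *hash move* replaces $(s,\delta)$ by $(s\pm Q,\delta+b)$, for a chosen $b\in\{0,e_1,\dots,e_\ell\}$.
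- A *gain move* replaces $x$ by $x\pm1$.

A state is *in range* if $|x|\le D$, all $|y_i|\le D$, and $QD\le s\le3QD$. It is *free for $r$* if it is in range and
$$|\theta(y,s)-Px|<P,\qquad\text{or}\qquad\delta=0,\ \ x\not\equiv r\ \text{ and }\ |\theta(y,s)-Px|<2P.$$
A move is *legal for $r$* if its starting state and both outcomes are free for $r$.

**Lemma 4.** *Under a move that is legal for $r$, the expected change in $U_r$ is at most $0$ for a dial move, at most $30B\xi$ for a hash move, and at most $-1/2$ for a gain move.*

*Proof.* For $\kappa\in\mathcal K_r$, let $\bar G$ be the average of $G$ over sets with given coordinates. If $\mathbf b,\mathbf c\ge0$ are integer vectors and $\mathbf a,\mathbf a+\mathbf b+\mathbf c\in\mathcal B$, then
$$\bar G(\mathbf a)+\bar G(\mathbf a+\mathbf b+\mathbf c)\le\bar G(\mathbf a+\mathbf b)+\bar G(\mathbf a+\mathbf c).\tag{3}$$
To see this, take a uniform set with coordinates $\mathbf a$. Extend it by two uniformly chosen disjoint sets with block counts $\mathbf b$ and $\mathbf c$, and apply submodularity.

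By (2), the penalty vanishes on every set that contributes to $U_r$ at a free state. These sets are nonempty. On them, (1) is affine in $(y,z)$ for fixed $x$, and has second difference $2$ in $x$.

Also, for $s\le3QD$, a sample from $\pi_s$ overflows some block $Z_i$ with probability at most $Ne^{-QD/N}\le\xi$, by the Chernoff bound.

*Dial move.* Apply (3) for each $z$, with $\mathbf b=\mathbf c$ the unit vector of $y_i$. The contribution of $F$ cancels.

*Gain move.* Apply (3) with $\mathbf b=\mathbf c$ the unit vector of $x$. Whenever $z$ does not overflow and $\kappa=\sigma(z)+\delta\in\mathcal K_r$, the expected change in $g_{r,\kappa}$ is at most $-1$. Otherwise $\hat g_{r,\kappa}$ is zero throughout. By Lemma 1(2), the expected change in $U_r$ is at most
$$-(p_r-2\ell\xi-\xi)/p_r\le-1/2.$$

*Hash move.* Take $z\sim\pi_{s-Q}$ and two copies $I,I'$ of $I_b$, all independent. Put $\kappa=\sigma(z)+\delta+b$. Unless $z+I+I'$ overflows, (3) gives, with $x$ and $y$ suppressed,
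$$\tfrac12\big[\hat g_{r,\kappa}(z)+\hat g_{r,\kappa}(z+I+I')\big]\le\tfrac12\big[\hat g_{r,\kappa}(z+I)+\hat g_{r,\kappa}(z+I')\big].$$
Each argument $z'$ on the left satisfies $\kappa=\sigma(z')+\delta+b$. Each argument on the right satisfies $\kappa=\sigma(z')+\delta$. So the terms are exactly those averaged in $U_r$ at the two outcomes and at the starting state.

By Lemma 1(1), the laws of $z+I$ and $z+I'$ are within $\xi$ of $\pi_s$, and that of $z+I+I'$ is within $2\xi$ of $\pi_{s+Q}$. Take expectations and recall that $|\hat g_{r,\kappa}|\le3B$. Overflow has probability at most $3\xi$ and costs at most $18B\xi$. Replacing the laws costs at most $12B\xi$. ∎

### (c) The walk

The walk starts at $x=0$, $y=0$, $s=2QD$, with $\delta$ uniform. It has phases $i=0,\dots,J-1$, and phase $i$ uses $r=i\bmod2$. A phase consists of three stages of $\ell$ rounds each. A round consists of one hash move and at most one dial move on each level.

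1. In the first stage, the hash moves set the bits of $\delta$ to zero, one per round.
2. One gain move is made. In the second stage, which follows it, the hash moves use $b=0$.
3. In the third stage, the hash moves set the bits of $\delta$ to fresh fair coins, one per round.

Note that $x\equiv r$ before the gain move and $x\not\equiv r$ after it.

The dial moves make $\theta$ follow a target $\zeta_t$, where $t$ counts completed rounds. In the first and third stages $\zeta_t=Px$. In the second stage $\zeta_t$ moves linearly from the old value of $Px$ to the new one. For $0\le j\le k$, define
$$\Delta_j(t)=\theta(y(t),s(t))-\zeta_t-\sum_{j'<j}\psi_{j'}(y(t)).$$
Thus $\Delta_j(0)=0$ and $\Delta_j-\Delta_{j+1}=\psi_j$.

Level $j$ divides time into *slots* of $\nu9^j$ rounds. At the start of a slot it selects one of its coordinates. If $\Delta_j>0$, it selects one whose term in $\psi_j$ is at its maximum. Otherwise it selects one whose term is at its minimum. If there is no such coordinate, it idles.

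It then makes one dial move per round in the selected coordinate, until that coordinate has moved by $\pm3^j$ or the slot ends. A displacement of either sign takes the term to its opposite extreme. So a finished slot lowers $\psi_j$ by exactly $3^j$ if $\Delta_j$ was positive, and raises it by exactly $3^j$ otherwise.

The evolution of $(x,y,s)$ never depends on $\delta$. At every phase boundary, $\delta$ is therefore uniform and independent of $(x,y,s)$.

**Lemma 5.** *With probability at least $1-\xi$, every move is legal for the $r$ of its phase.*

*Proof.* Let $\mathcal E$ be the event that all of the following hold.

- No slot ends before its selected coordinate has moved by $\pm3^j$.
- In every window of $w$ rounds, the signs of the dial moves on each level sum to at most $\sqrt{\nu w}$ in absolute value. The same holds for the signs of the hash moves.
- The signs of any $w$ consecutive gain moves sum to at most $\sqrt{\nu w}$ in absolute value.
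- Every $|y_i(t)|$ is at most $\sqrt{\nu T}$.

A simple random walk leaves $(-3^j,3^j)$ in expected time at most $9^j$ from any start. Applying Markov's inequality to successive blocks of $2\cdot9^j$ steps shows that a given slot fails with probability at most $2^{-\nu/2}$. Each other condition fails with probability at most $2e^{-\nu/2}$, by Azuma's inequality. There are at most $n^5$ conditions, so $\Pr[\mathcal E]\ge1-\xi$. Assume $\mathcal E$ from now on.

Consider a window of $w$ rounds, and recall that $P\le\sqrt\ell$. If $w\le\ell$, the target changes by at most $Pw/\ell\le\sqrt w$. If $w>\ell$, the window meets at most $w/\ell$ complete second stages and two partial ones. The target then changes by at most $P\sqrt{\nu w/\ell}+2P\le3\sqrt{\nu w}$. Since $\Delta_k=2\sum_i y_i+2(s-2QD)-\zeta$, we obtain
$$|\text{change in }\Delta_k|\le(2k+2Q+3)\sqrt{\nu w}.\tag{4}$$
On level $j$, the window meets at most $w/(\nu9^j)$ complete slots and two partial ones. Only one coordinate of the level moves in each slot, so
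$$|\text{change in }\psi_j|\le\frac{w}{\nu3^j}+2\sqrt{\nu w}.\tag{5}$$

We claim that
$$|\Delta_j(t)|\le H3^j\qquad\text{for all }j\le k\text{ and }t\le T.\tag{6}$$
For $j=k$ this follows from (4), since $\sqrt{\nu T}\le n\le3^k$.

For $j<k$ we use induction on $t$. At the start of any slot before time $t$, every term of $\psi_j$ is at an extreme, and
$$|\psi_j|\le|\Delta_j|+|\Delta_{j+1}|\le4H3^j<m3^j.$$
So both extremes occur, and the level did not idle.

Let $t'\le t$ be the last slot start on level $j$ with $\Delta_j(t')\le0$, and put $w=t-t'$. The slot starting at $t'$ raises $\psi_j$ by at most $3^j$. Each later complete slot lowers it by $3^j$, and a later partial slot does not raise it. Hence $\psi_j$ increases by at most
$$3^{j+1}-\frac{w}{\nu3^j}$$
between $t'$ and $t$. Add (4), and add (5) for every level $j'>j$. Since $\sum_{j'>j}3^{-j'}\le3^{-j}/2$,
$$\Delta_j(t)\le3^{j+1}+\Lambda\sqrt{\nu w}-\frac{w}{2\nu3^j}\le\Big(3+\frac{\Lambda^2\nu^2}{2}\Big)3^j\le H3^j.$$
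The middle inequality maximizes over $w$. The lower bound is symmetric, using the last slot start with $\Delta_j\ge0$. This proves (6).

In particular, $|\theta-\zeta_t|\le H$ after every round. Within a round, $\theta$ changes by at most $2Q+3k\le H$ whatever the outcomes. So every starting state and possible outcome in round $t+1$ has $|\theta-\zeta_t|<P$.

These states are also in range. After each round $|x|,|y_i|\le D-1$ and $|s-2QD|\le Q(D-1)$, and each coordinate moves at most once per round.

In the first and third stages $\zeta_t=Px$, so the states are free. In the second stage $\delta=0$, $x\not\equiv r$ and $|\zeta_t-Px|\le P$, so they are again free. Finally, the gain move starts with $\delta=0$, $x\equiv r$ and $|\theta-Px|\le H$. Its starting state meets the first condition for being free, and both outcomes meet the second. ∎

**Completing the proof.** Whether a move is legal is determined before its sign is drawn. By Lemma 5, a given move is illegal with probability at most $\xi$, and it then changes $U_r$ by at most $6B$.

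Combining this with Lemma 4, each dial or hash move raises $\mathbb E\,U_r$ by at most $36B\xi$. Each gain move changes it by at most $-1/3+6B\xi$. Counting idle turns, there are $T(k+1)+J\le n^2$ moves.

Let $V_i$ be the expectation of $U_*$ after $i$ phases. At both ends of a phase, Lemma 3 lets us replace $\mathbb E\,U_r$ by $\mathbb E\,U_*$ with error at most $6B\xi$. Summing over all phases gives
$$-2B\ \le\ V_J-V_0\ \le\ -\frac J3+12B\xi J+36B\xi n^2\ \le\ -\frac J3+B.$$
Therefore $L+1=B\ge J/9$, which proves Theorem 1. ∎
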